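\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\newcommand{\toP}{\overset{p}{\rightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large\bf An Elementary Proof of the Validity of the Studentized
Permutation Method for Restricted Mean Survival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The restricted mean survival time (RMST) describes a treatment effect without
assuming proportional hazards, but its normal approximation is unreliable in
small trials. \citet{dyx} showed that permuting the studentized difference of
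two RMST estimates gives asymptotically valid tests and confidence intervals,
even if the data contain ties and the groups differ in their survival and
censoring distributions. Their argument rests on the weak convergence of permuted
Kaplan--Meier processes. We give a short, self-contained proof under the same
assumptions. When the permuted group labels are revealed in time order, the RMST
difference becomes a weighted sum of centered labels. Its normal limit and the
consistency of its variance estimator then follow from Kolmogorov's inequality
and a Taylor expansion. No central limit theorem, functional delta method or
coupling is invoked. The convergence holds almost surely, and the limit theorem
for the unpermuted estimator comes out as a consequence.
\end{abstract}

\noindent{\bf Keywords:} Kaplan--Meier estimator, martingales, permutation tests,
restricted mean survival time, studentization, ties.

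\section{Introduction}

A hazard ratio is hard to interpret when a treatment acts with a delay or when
survival curves cross. The area under the survival curve up to a fixed time,
called the restricted mean survival time (RMST), keeps its meaning in these
situations and is widely recommended as an alternative \citep{royston,uno}. In
small trials, however, the usual Wald test for two RMSTs rejects too often.
\citet{horiguchi} therefore calibrated the difference of the estimates by
permutation, which is exact if the groups are exchangeable.

\citet{dyx} removed the need for exchangeability. Their main theorem says that
the permutation distribution of the \emph{studentized} difference is
asymptotically standard normal, whatever the survival and censoring distributions
of the two groups. The proof starts from a functional limit theorem for the
permuted Kaplan--Meier curves \citep{dobler}, which in turn needs the permutation
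Donsker theorem and the functional delta method of \citet{vdvw}. The variance
estimator is treated separately, using a uniform law of large numbers from
\citet{neuhaus}. Another route is offered by Theorem~2.2 of \citet{chung}. That
theorem is proved by coupling and contiguity. It takes as input an asymptotically
linear expansion and a consistent variance estimator under the mixture of the two
groups, and as stated it requires the allocation ratio to converge at rate
$n^{-1/2}$.

Here we prove the theorem of \citet{dyx} directly. We sort the pooled data and
draw the group labels one at a time from an urn. The share of a group in the urn
is a martingale with small increments. The ratio of that group's Kaplan--Meier
curve to the pooled curve changes by the same factor as this share at every event,
and stays constant at every censoring. One maximal inequality therefore controls
the risk sets, the curves, the linearization error and the variance estimator.
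Ties need no separate treatment, because the estimators telescope over tied
events. Apart from Kolmogorov's inequality, we use only L\'evy's continuity
theorem, Slutsky's lemma, the strong law of large numbers and the
Glivenko--Cantelli theorem.

The closest earlier work is that of \citet{neuhaus}, from whom we take the
martingale of time-ordered labels. He used it for log-rank-type statistics, and
\citet{casanova} carried it to factorial designs with continuous distributions.
Our recursion for the ratio of curves is a finite-population form of the Duhamel
identity behind the martingale theory of the Kaplan--Meier estimator and its mean
\citep{gill80,gill83,gilljoh}. The truncation in Lemma~\ref{lem:max} is the idea
of the inequality of \citet{lenglart}, and the characteristic function argument
is the classical one for martingales \citep[cf.][]{brown}. The telescoping over
ties is folklore. Regarding a sample as a small part of a much larger one, as we
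do in Appendix~\ref{app:uncond}, is familiar from subsampling \citep{politis}.
Our contribution is to combine these devices into one statement about fixed data,
from which both theorems and both corollaries of \citet{dyx} follow.

Section~\ref{sec:method} states the results and the fixed-data proposition behind
them, and Section~\ref{sec:disc} comments on the scope of the argument. The
appendix contains complete proofs. The theorems are proved in
Appendices~\ref{app:notation}--\ref{app:thms} and the corollaries in
Appendix~\ref{app:uncond}.

\section{Methodology}\label{sec:method}

Subject $j=1,\dots,n_i$ of group $i=1,2$ has a survival time $T_{ij}\ge0$ and a
censoring time $C_{ij}\ge0$. All these times are independent, and their survival
functions $S_i$ and $G_i$ may have jumps. We observe $X_{ij}=\min(T_{ij},C_{ij})$
and $\delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$. For a fixed $\tau>0$, the RMST
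of group $i$ is $\mu_i=\int_0^\tau S_i(t)\dd t$. With $n=n_1+n_2$, the assumptions
of \citet{dyx} are
\begin{equation}\label{eq:ass}
n_i/n\to\kappa_i\in(0,1),\qquad P(X_{i1}\ge\tau)>0\qquad(i=1,2).
\end{equation}
Statements about studentized statistics also need
\begin{equation}\label{eq:nondeg}
P(X_{i1}<\tau,\ \delta_{i1}=1)>0\quad\text{for at least one }i.
\end{equation}
This is implicit in their paper, since otherwise the studentized statistics are
almost surely of the form $0/0$.

We write $f_-$ for the left limit of $f$ and $\Delta f=f-f_-$, and we set
fractions with denominator zero equal to zero. Let
$Y_i(t)=\sum_j\mathbf 1\{X_{ij}\ge t\}$ and
$N_i(t)=\sum_j\delta_{ij}\mathbf 1\{X_{ij}\le t\}$. The Kaplan--Meier curve, the
RMST estimator and its Greenwood-type variance estimator are
\begin{gather*}
\wh S_i(t)=\prod_{x\le t}\Bigl\{1-\frac{\Delta N_i(x)}{Y_i(x)}\Bigr\},\qquad
\wh W_i(x)=\int_x^\tau\wh S_i(t)\dd t,\qquad \wh\mu_i=\wh W_i(0),\\
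\wh v_i=n_i\sum_{x<\tau}
\frac{\wh W_i(x)^2\,\Delta N_i(x)}{Y_i(x)\{Y_i(x)-\Delta N_i(x)\}},\qquad
\wh\sigma_i^2=\frac n{n_i}\,\wh v_i,\qquad
\wh\sigma^2=\wh\sigma_1^2+\wh\sigma_2^2 .
\end{gather*}
This $\wh\sigma_i^2$ is the estimator in equation~(2) of \citet{dyx}, rewritten
with their identity $\wh S_{i-}\wh G_{i-}=Y_i/n_i$. The symbols
$Y,N,\wh S,\wh W,\wh\mu,\wh v$ without a group index refer to the pooled data,
treated as one sample of size $n$.

To describe the limits, let
\[
y_i(t)=P(X_{i1}\ge t)=S_{i-}(t)G_{i-}(t),\qquad
\nu_i(t)=P(X_{i1}\le t,\,\delta_{i1}=1)=\int_{[0,t]}G_{i-}\dd(1-S_i),
\]
and put $y=\kappa_1y_1+\kappa_2y_2$ and $\nu=\kappa_1\nu_1+\kappa_2\nu_2$. On
$[0,\tau)$ define
\begin{equation}\label{eq:limits}
\begin{gathered}
A(t)=\int_{[0,t]}\frac{\mathrm d\nu}{y},\qquad
S(t)=e^{-A^c(t)}\prod_{x\le t}\{1-\Delta A(x)\},\\
W(x)=\int_x^\tau S(t)\dd t,\qquad \mu=W(0),\qquad
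v=\int_{[0,\tau)}\frac{W^2}{(1-\Delta A)\,y}\dd A,
\end{gathered}
\end{equation}
where $A^c$ is the continuous part of $A$. If $(y,\nu)$ is replaced by
$(y_i,\nu_i)$, then $A$ becomes the cumulative hazard
$\int\mathrm d(1-S_i)/S_{i-}$ and $S$ becomes $S_i$, because the second formula
in \eqref{eq:limits} is the usual expression of a survival function through its
hazard \citep{gilljoh}. We denote the resulting value of $v$ by $v_i$. It is
classical that
\begin{equation}\label{eq:uncond}
\sqrt{n_i}\,(\wh\mu_i-\mu_i)\tod N(0,v_i),\qquad \wh v_i\toP v_i .
\end{equation}
We need \eqref{eq:uncond} only for the corollaries, and we shall derive it from
the permutation result.

\subsection{The permutation test without and with studentization}

Assign the $n$ pairs $(X_{ij},\delta_{ij})$ uniformly at random to two groups of
sizes $n_1$ and $n_2$, independently of the data. A superscript $\pi$ marks
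quantities computed from these groups. For almost sure statements, the two samples
are taken to be initial segments of two infinite sequences. Such statements imply
the convergence in probability asserted by \citet{dyx}, which depends only on the
law of the data for each $n$. The following results carry the same numbers as in
their paper. Neither theorem assumes that $\mu_1=\mu_2$.

\begin{theorem}\label{thm:unstud}
Assume \eqref{eq:ass}. Almost surely, the conditional law of
$\sqrt n(\wh\mu_1^\pi-\wh\mu_2^\pi)$ given the data converges weakly to
$N(0,\sigma^2_{\rm perm})$, where $\sigma^2_{\rm perm}=v/(\kappa_1\kappa_2)$.
\end{theorem}

\citet{dyx} write $S=e^{-A}$ in this variance. That agrees with
\eqref{eq:limits} for continuous $A$, but in the presence of atoms it must be read
as the product in \eqref{eq:limits}. For instance, with uncensored times uniform
on $\{1,2\}$ and $\tau=2$, the estimators are sample means and $v=1/4$, whereas
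$e^{-A}$ would give $1/e$. The main theorem does not involve $S$ and is
unaffected.

\begin{theorem}\label{thm:stud}
Assume \eqref{eq:ass} and \eqref{eq:nondeg}. Almost surely, the conditional law
of $\sqrt n(\wh\mu_1^\pi-\wh\mu_2^\pi)/\wh\sigma^\pi$ given the data converges
weakly to $N(0,1)$.
\end{theorem}

For $\alpha\in(0,1)$, let $q^\pi$ be the conditional $(1-\alpha)$-quantile of
$\sqrt n|\wh\mu_1^\pi-\wh\mu_2^\pi|/\wh\sigma^\pi$.

\begin{corollary}\label{cor:diff}
Assume \eqref{eq:ass} and \eqref{eq:nondeg}. The probability that
$\sqrt n|\wh\mu_1-\wh\mu_2|/\wh\sigma>q^\pi$ tends to $\alpha$ if $\mu_1=\mu_2$
and to one otherwise. The interval
$[\wh\mu_1-\wh\mu_2\pm n^{-1/2}\wh\sigma q^\pi]$ covers $\mu_1-\mu_2$ with
probability tending to $1-\alpha$.
\end{corollary}

\subsection{Confidence intervals for the RMST ratio}

Put $\wh\sigma_{\rm rat}^2=\wh\sigma_1^2/\wh\mu_1^2+\wh\sigma_2^2/\wh\mu_2^2$, and
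let $q^\pi_{\rm rat}$ be the conditional $(1-\alpha)$-quantile of
$\sqrt n|\log(\wh\mu_1^\pi/\wh\mu_2^\pi)|/\wh\sigma_{\rm rat}^\pi$.

\begin{corollary}\label{cor:rat}
Assume \eqref{eq:ass} and \eqref{eq:nondeg}. The interval with endpoints
$(\wh\mu_1/\wh\mu_2)\exp(\pm n^{-1/2}\wh\sigma_{\rm rat}q^\pi_{\rm rat})$ covers
$\mu_1/\mu_2$ with probability tending to $1-\alpha$.
\end{corollary}

\subsection{Reduction to fixed data}

All of the above rests on one statement in which only the permutation is random.
It involves no survival model and no condition on $n_1/n$. Throughout, let
$\rho=n_1n_2/n$.

\begin{prop}\label{prop:main}
Consider a sequence of nonrandom pooled samples and group sizes such that
\[
\min(n_1,n_2)\to\infty,\qquad \liminf Y(\tau)/n>0,\qquad
\wh v\to v_0\in[0,\infty).
\]
Then, for $i=1,2$,
\[
\sqrt\rho\,(\wh\mu_1^\pi-\wh\mu_2^\pi)\tod N(0,v_0),\qquad
\wh v_i^\pi\toP v_0,\qquad \wh\mu_i^\pi-\wh\mu\toP0 .
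\]
\end{prop}

The theorems follow because, by the law of large numbers, almost every data
sequence satisfies these hypotheses with $v_0=v$.

\section{Discussion and remarks}\label{sec:disc}

The proof is short because each permuted group is compared with the pooled sample
through an exact identity, so no functional has to be differentiated. The
distributions $S_i$ and $G_i$ enter only through the limits of $Y(\tau)/n$,
$\wh\mu$ and $\wh v$. This also explains why unequal censoring and alternatives
cause no extra work.

The argument covers very unbalanced designs as well. If the probability in
\eqref{eq:nondeg} is positive for both groups, then Theorem~\ref{thm:stud} holds
in probability with the condition on $n_i/n$ replaced by $\min(n_1,n_2)\to\infty$.
Indeed, every subsequence has a further one along which $n_1/n$ converges in
$[0,1]$. Along it, Lemma~\ref{lem:pooled} below and Proposition~\ref{prop:main}
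apply with $v_0=v>0$, and the studentized statistic equals
$\sqrt\rho(\wh\mu_1^\pi-\wh\mu_2^\pi)/\{(n_2\wh v_1^\pi+n_1\wh v_2^\pi)/n\}^{1/2}$.

We do not prove weak convergence of the whole permuted Kaplan--Meier process.
The empirical process approach provides this and remains the natural tool for
general functionals of the curves. The statistical procedures are unchanged, so
we refer to \citet{dyx} for simulations and a data example.

\appendix

\section{Urn notation}\label{app:notation}

In this appendix and the next we work in the setting of
Proposition~\ref{prop:main}. After dropping finitely many terms of the sequence,
$Y(\tau)\ge cn$ for a constant $c>0$. Since
$\min(n_1,n_2)/2\le\rho\le n_i$, we have $\rho\to\infty$ and
$\sqrt\rho/n_i\to0$.

List the pooled observations as $(x_1,d_1),\dots,(x_n,d_n)$ with
$x_1\le\dots\le x_n$. At tied times, put events ($d_k=1$) before censorings
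($d_k=0$), and settle the remaining ties in any fixed way. Let $m=n-Y(\tau)$ be
the number of observations before $\tau$, and let $\xi_{ik}$ indicate that
observation $k$ is assigned to group $i$. For $k\le m+1$ put
\[
r_k=n-k+1\ge cn,\qquad r_{ik}=n_i-\sum_{l<k}\xi_{il},\qquad
p_{ik}=\frac{r_{ik}}{r_k},\qquad \eps_{ik}=\xi_{ik}-p_{ik}.
\]
Before the $k$th draw, the urn thus holds $r_k$ labels, of which $r_{ik}$ belong
to group $i$. Let $\F_k$ be generated by the first $k$ draws. Then
$E(\xi_{ik}\mid\F_{k-1})=p_{ik}$, so the $\eps_{ik}$ are martingale differences,
and
\begin{equation}\label{eq:eps}
\eps_{2k}=-\eps_{1k},\qquad |\eps_{ik}|\le1,\qquad
E(\eps_{ik}^2\mid\F_{k-1})=p_{1k}p_{2k},\qquad
E\eps_{ik}^2\le\operatorname{Var}(\xi_{ik})=\frac\rho n .
\end{equation}

\begin{lemma}\label{lem:max}
Let $H_k$ be $\F_{k-1}$-measurable, and put $H^*=\max_{k\le m}|H_k|$ and
$M^*=\max_{j\le m}|\sum_{k\le j}H_k\eps_{ik}|$. If $H^*=O_p(1)$, then
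$M^*=O_p(\sqrt\rho)$. If $H^*=o_p(1)$, then $M^*=o_p(\sqrt\rho)$.
\end{lemma}

\begin{proof}
For $\eta>0$, the martingale
$M_j=\sum_{k\le j}H_k\mathbf 1\{|H_k|\le\eta\}\eps_{ik}$ has
$EM_m^2\le\eta^2\rho$ by \eqref{eq:eps}. Kolmogorov's inequality,
$P(\max_{j\le m}|M_j|>a)\le EM_m^2/a^2$, therefore gives
\[
P(M^*>\lambda\sqrt\rho)\le P(H^*>\eta)+\eta^2/\lambda^2
\qquad\text{for all }\eta,\lambda>0 .
\]
Both claims follow.
\end{proof}

Next we express the estimators in this notation. Let $\mathcal E$ be the event
that $r_{1,m+1}>0$ and $r_{2,m+1}>0$. On $\mathcal E$, for $t<\tau$,
\begin{equation}\label{eq:km}
\wh S_i^\pi(t)=\prod_{k:\,x_k\le t}\Bigl(\frac{r_{i,k+1}}{r_{ik}}\Bigr)^{d_k},
\qquad
\wh v_i^\pi=n_i\sum_{k\le m}
\frac{d_k\,\xi_{ik}\,\wh W_i^\pi(x_k)^2}{r_{ik}\,r_{i,k+1}} .
\end{equation}
To see this, note that the events at a time $x<\tau$ occupy consecutive indices,
across which $r_{ik}$ falls from $Y_i^\pi(x)$ to $Y_i^\pi(x)-\Delta N_i^\pi(x)$.
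Over these indices the product telescopes to $1-\Delta N_i^\pi/Y_i^\pi$, and the
terms $\xi_{ik}/(r_{ik}r_{i,k+1})=1/r_{i,k+1}-1/r_{ik}$ sum to
$\Delta N_i^\pi/\{Y_i^\pi(Y_i^\pi-\Delta N_i^\pi)\}$, both evaluated at $x$. For
the same reason, \eqref{eq:km} holds for the pooled $\wh S$ and $\wh v$, with
$n,r_k,1,\wh W$ in place of $n_i,r_{ik},\xi_{ik},\wh W_i^\pi$.

\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

For $k\le m$ define the nonrandom numbers
\[
b_k=\frac n{r_{k+1}}\le\frac1c,\qquad
w_k=d_kb_k\wh W(x_k)\le\frac\tau c,\qquad
s^2=\frac1n\sum_{k\le m}w_k^2 .
\]
By the pooled form of \eqref{eq:km}, $\wh v=n^{-1}\sum_{k\le m}w_k^2\,r_{k+1}/r_k$.
Since $r_{k+1}/r_k\to1$ uniformly in $k\le m$, it follows that $s^2\to v_0$.

\medskip\noindent\emph{Step 1: risk sets and curves.}
For $k\le m+1$ consider the $\F_{k-1}$-measurable variables
\[
Q_{ik}=\frac n{n_i}\,p_{ik},\qquad
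R_{ik}=\prod_{l<k}\Bigl(\frac{Q_{i,l+1}}{Q_{il}}\Bigr)^{d_l},
\]
which start at $Q_{i1}=R_{i1}=1$. As $Q_{i,l+1}/Q_{il}\le r_l/r_{l+1}$, we have
$0\le R_{ik}\le n/r_k\le1/c$. From
$r_{i,k+1}=r_{ik}-\xi_{ik}=p_{ik}r_{k+1}-\eps_{ik}$ we get
\begin{equation}\label{eq:Q}
p_{i,k+1}-p_{ik}=-\frac{b_k\eps_{ik}}{n},\qquad
Q_{i,k+1}-Q_{ik}=-\frac{b_k\eps_{ik}}{n_i}.
\end{equation}
Lemma~\ref{lem:max} with $H_k=b_k$ yields
$\max_{k\le m+1}|Q_{ik}-1|=O_p(\sqrt\rho/n_i)=o_p(1)$. In particular
$P(\mathcal E)\to1$, so identities valid on $\mathcal E$ suffice for our limits.
We never condition on $\mathcal E$.

On $\mathcal E$, the definition of $R_{ik}$ and \eqref{eq:Q} give
\begin{equation}\label{eq:R}
R_{i,k+1}-R_{ik}=d_k\frac{R_{ik}}{Q_{ik}}(Q_{i,k+1}-Q_{ik})
=-\frac{d_kb_k}{n_i}\,\frac{R_{ik}}{Q_{ik}}\,\eps_{ik}.
\end{equation}
The weights $H_k=d_kb_kR_{ik}/Q_{ik}$ satisfy $H^*=O_p(1)$, so
Lemma~\ref{lem:max} also yields $\max_{k\le m+1}|R_{ik}-1|=o_p(1)$. Dividing
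\eqref{eq:km} by its pooled form shows that, on $\mathcal E$ and for $t<\tau$,
\begin{equation}\label{eq:ratio}
\wh S_i^\pi(t)=\wh S(t)\,R_{i,j(t)+1},\qquad j(t)=\#\{k:x_k\le t\}.
\end{equation}
Hence $\wh W_i^\pi=\{1+o_p(1)\}\wh W$ uniformly on $[0,\tau)$. Evaluating at zero
gives $\wh\mu_i^\pi-\wh\mu\toP0$.

\medskip\noindent\emph{Step 2: the variance estimator.}
By Step~1, both $r_{ik}$ and $r_{i,k+1}$ equal $\{1+o_p(1)\}n_i/b_k$ uniformly in
$k\le m$. The terms of the sum in \eqref{eq:km} are nonnegative, so
$\wh v_i^\pi=\{1+o_p(1)\}\,n_i^{-1}\sum_{k\le m}w_k^2\xi_{ik}$. Substituting
$\xi_{ik}=(n_i/n)Q_{ik}+\eps_{ik}$ and applying Step~1 and Lemma~\ref{lem:max},
we find
\[
\frac1{n_i}\sum_{k\le m}w_k^2\xi_{ik}
=\frac1n\sum_{k\le m}w_k^2Q_{ik}+\frac1{n_i}\sum_{k\le m}w_k^2\eps_{ik}
=s^2+o_p(1).
\]
Thus $\wh v_i^\pi\toP v_0$.

\medskip\noindent\emph{Step 3: linearization.}
By \eqref{eq:ratio},
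$\wh S_i^\pi(t)-\wh S(t)=\wh S(t)\sum_{k:\,x_k\le t}(R_{i,k+1}-R_{ik})$ on
$\mathcal E$. Integrating over $[0,\tau)$ and inserting \eqref{eq:R} gives the
exact identity
\[
\wh\mu_i^\pi-\wh\mu=\sum_{k\le m}\wh W(x_k)(R_{i,k+1}-R_{ik})
=-\frac1{n_i}\sum_{k\le m}w_k\frac{R_{ik}}{Q_{ik}}\,\eps_{ik}
\qquad\text{on }\mathcal E .
\]
By Step~1 and Lemma~\ref{lem:max} with $H_k=w_k(R_{ik}/Q_{ik}-1)$, replacing
$R_{ik}/Q_{ik}$ by one changes the last sum by $o_p(\sqrt\rho)$. Since
$\eps_{1k}=-\eps_{2k}$ and $1/n_1+1/n_2=1/\rho$, we conclude that
\begin{equation}\label{eq:lin}
\sqrt\rho\,(\wh\mu_1^\pi-\wh\mu_2^\pi)=L+o_p(1),\qquad
L=\rho^{-1/2}\sum_{k\le m}w_k\eps_{2k}.
\end{equation}

\medskip\noindent\emph{Step 4: the normal limit.}
Fix $u\in\mathbb R$, and let $K$ denote constants depending only on $u,\tau,c$.
Put $Z_k=u\rho^{-1/2}w_k\eps_{2k}$ and $a_k=u^2w_k^2/(2n)\le K/n$. By
\eqref{eq:eps},
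\[
E(Z_k\mid\F_{k-1})=0,\qquad E(Z_k^2\mid\F_{k-1})=2a_kV_k,\qquad
E|Z_k|^3\le\frac K{n\sqrt\rho},
\]
where $V_k=(n/\rho)\,p_{1k}(1-p_{1k})$. We have $V_1=1$, and $p\mapsto p(1-p)$ is
$1$-Lipschitz on $[0,1]$. So \eqref{eq:Q}, \eqref{eq:eps} and the Cauchy--Schwarz
inequality give
\[
E|V_k-1|\le\frac n\rho\,E|p_{1k}-p_{11}|
=\frac1\rho\,E\Bigl|\sum_{l<k}b_l\eps_{1l}\Bigr|\le\frac1{c\sqrt\rho}.
\]
Let $D_k=E(e^{\ii Z_k}\mid\F_{k-1})-e^{-a_k}$. The Taylor bounds
$|e^{\ii z}-1-\ii z+z^2/2|\le|z|^3$ and $|e^{-a}-1+a|\le a^2$, for real $z$ and
$a\ge0$, show that
\[
E|D_k|\le a_kE|V_k-1|+E|Z_k|^3+a_k^2\le\frac K{n\sqrt\rho}.
\]
Finally let $U_k=\exp\{\sum_{l\le k}(\ii Z_l+a_l)\}$, with $U_0=1$. Conditioning
on $\F_{k-1}$ gives $EU_k-EU_{k-1}=E(U_{k-1}e^{a_k}D_k)$, and
$|U_{k-1}|e^{a_k}\le e^{u^2s^2/2}\le K$. Summing over $k\le m$, we obtain
\[
\bigl|e^{u^2s^2/2}Ee^{\ii uL}-1\bigr|=|EU_m-1|\le K/\sqrt\rho\to0 .
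\]
As $s^2\to v_0$, L\'evy's continuity theorem gives $L\tod N(0,v_0)$. In view of
\eqref{eq:lin}, the proof is complete.\qed

\section{Proof of Theorems~\ref{thm:unstud} and \ref{thm:stud}}\label{app:thms}

The data are now random again, and we check the hypotheses of
Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:pooled}
Suppose that $n_i\to\infty$, $n_i/n\to\kappa_i\in[0,1]$ and $y_i(\tau)>0$ for
$i=1,2$. Then, almost surely, $Y(\tau)/n\to y(\tau)>0$, $\wh\mu\to\mu>0$ and
$\wh v\to v<\infty$. Moreover, $v>0$ if $\nu$ has positive mass on $[0,\tau)$.
\end{lemma}

\begin{proof}
Put $\wh y=Y/n$ and $\wh\nu=N/n$. By the Glivenko--Cantelli theorem in each
group, $\wh y\to y$ and $\wh\nu\to\nu$ uniformly, almost surely. Hence also
$\Delta\wh\nu\to\Delta\nu$ uniformly. On $[0,\tau)$ we have
$y-\Delta\nu\ge y(\tau)$ and $\wh y-\Delta\wh\nu\ge\wh y(\tau)$, so all
denominators below are eventually bounded away from zero.

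If $f$ is a bounded nonrandom Borel function and $f_n\to f$ uniformly on
$[0,\tau)$ almost surely, then
\begin{equation}\label{eq:slln}
\int_{[0,\tau)}f_n\dd\wh\nu\to\int_{[0,\tau)}f\dd\nu\qquad\text{almost surely}.
\end{equation}
Indeed, $\wh\nu$ has mass at most one, so $f_n$ may be replaced by $f$, and then
the strong law applies in each group.

Define $h(x)=\int_0^1\{y(x)-z\Delta\nu(x)\}^{-1}\dd z$, and define $\wh h$ in the
same way from $\wh y$ and $\wh\nu$. At atoms of $\nu$ we have
$h\,\Delta\nu=-\log(1-\Delta A)$, and elsewhere $h=1/y$. The same computation
applies to $\wh h$. Thus, for $t<\tau$,
\[
-\log S(t)=\int_{[0,t]}h\dd\nu,\qquad
-\log\wh S(t)=\int_{[0,t]}\wh h\dd\wh\nu .
\]
By \eqref{eq:slln}, almost surely $\wh S(t)\to S(t)$ for all rational $t<\tau$,
and then by monotonicity at all continuity points of $S$. Bounded convergence
gives $\sup|\wh W-W|\le\int_0^\tau|\wh S-S|\dd t\to0$, and in particular
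$\wh\mu\to\mu$. Using \eqref{eq:slln} once more,
\[
\wh v=\int_{[0,\tau)}\frac{\wh W^2}{\wh y\,(\wh y-\Delta\wh\nu)}\dd\wh\nu
\to\int_{[0,\tau)}\frac{W^2}{y\,(y-\Delta\nu)}\dd\nu=v .
\]
Since $h$ is bounded, $S$ and $W$ are positive on $[0,\tau)$. This gives the
claims that $\mu>0$ and $v>0$.
\end{proof}

Fix a data sequence for which the limits in Lemma~\ref{lem:pooled} hold, and apply
Proposition~\ref{prop:main} with $v_0=v$. Since $n/\rho\to1/(\kappa_1\kappa_2)$,
\[
\sqrt n\,(\wh\mu_1^\pi-\wh\mu_2^\pi)\tod N(0,\sigma^2_{\rm perm}),\qquad
(\wh\sigma^\pi)^2=\frac n{n_1}\wh v_1^\pi+\frac n{n_2}\wh v_2^\pi
\toP\frac v{\kappa_1}+\frac v{\kappa_2}=\sigma^2_{\rm perm}.
\]
The first limit is Theorem~\ref{thm:unstud}. Under \eqref{eq:nondeg} we have
$v>0$, and Slutsky's lemma gives Theorem~\ref{thm:stud}.\qed

\section{Proof of \eqref{eq:uncond} and of Corollaries~\ref{cor:diff} and
\ref{cor:rat}}\label{app:uncond}

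\begin{proof}[Proof of \eqref{eq:uncond}]
By symmetry take $i=1$. The claim concerns group~1 alone, so we may replace
group~2 by an independent sample from the law of group~1, of any size we like.
Then the pooled sample is i.i.d., $\mu=\mu_1$ and $v=v_1$. In particular,
Lemma~\ref{lem:pooled} shows that the RMST estimator of an i.i.d.\ sample from
this law converges to $\mu_1$ as the sample grows. For each $n_1$ we can therefore
choose $n_2\ge n_1^2$ with $P(|\wh\mu_2-\mu_1|>1/n_1)\le1/n_1$.

Lemma~\ref{lem:pooled}, now with $\kappa_1=0$, and Proposition~\ref{prop:main}
give $\sqrt\rho(\wh\mu_1^\pi-\wh\mu_2^\pi)\tod N(0,v_1)$ and
$\wh v_1^\pi\toP v_1$ for almost every data sequence. By bounded convergence,
both limits also hold unconditionally. Permuting an i.i.d.\ sample does not change
its law, so we may drop the superscript $\pi$. Since $\rho/n_1\to1$ and
$\sqrt{n_1}(\wh\mu_2-\mu_1)\toP0$, \eqref{eq:uncond} follows.
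\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Let $Z\sim N(0,1)$, and let $z$ be the $(1-\alpha)$-quantile of $|Z|$. The
distribution function of $|Z|$ is continuous and strictly increasing on
$[0,\infty)$, so Theorem~\ref{thm:stud} gives $q^\pi\to z$ almost surely. By
\eqref{eq:uncond}, $\wh\sigma^2\toP v_1/\kappa_1+v_2/\kappa_2$, which is positive
by \eqref{eq:nondeg}. As the groups are independent, \eqref{eq:uncond} also gives
\[
\sqrt n\,\{\wh\mu_1-\wh\mu_2-(\mu_1-\mu_2)\}/\wh\sigma\tod Z .
\]
Slutsky's lemma now yields the level and the coverage. If $\mu_1\ne\mu_2$, the
test statistic tends to infinity in probability, so the power tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rat}]
For almost every data sequence, $\wh\mu_i^\pi\toP\mu>0$ by
Proposition~\ref{prop:main} and Lemma~\ref{lem:pooled}. The mean value theorem and
the definition of $\wh\sigma_{\rm rat}$ then give
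\[
\log(\wh\mu_1^\pi/\wh\mu_2^\pi)=\frac{\wh\mu_1^\pi-\wh\mu_2^\pi}{\mu+o_p(1)},
\qquad
\wh\sigma_{\rm rat}^\pi=\frac{\wh\sigma^\pi}{\mu+o_p(1)} .
\]
Hence $q^\pi_{\rm rat}\to z$ almost surely, by Theorem~\ref{thm:stud}. For the
original data, \eqref{eq:uncond} and the mean value theorem give
$\sqrt{n_i}\log(\wh\mu_i/\mu_i)\tod N(0,v_i/\mu_i^2)$ in each of the two
independent groups, and
$\wh\sigma_{\rm rat}^2\toP\sum_iv_i/(\kappa_i\mu_i^2)>0$. Thus
$\sqrt n\{\log(\wh\mu_1/\wh\mu_2)-\log(\mu_1/\mu_2)\}/\wh\sigma_{\rm rat}\tod Z$,
and Slutsky's lemma yields the coverage.
\end{proof}

\end{document}
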